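# Minimax Lower Bounds for Loadings and the Number of Factors in Multivariate Expectile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multivariate expectile regression with $p$ covariates, $m$ responses, $r$ factors and $n$ observations, the nuclear norm estimator has squared Frobenius error $O(r(p+m)/n)$. For the mean, the factor $r$ disappears in the spectral norm, which governs the loadings and the number of factors. This improvement is shown to fail at other expectile levels. Throughout, the errors are conditionally independent and sub-gaussian, their densities are unrestricted, and the level $\tau$ stays away from 0 and 1. For standard Gaussian covariates with an intercept, and for a centered variant, the minimax squared spectral error has exact order $\{1+(1-2\tau)^2r\}p/n$ when $p\asymp m$ are large, $r\le\sqrt p$ and $n\gtrsim rp$. The same quantity determines the minimax rate for the leading loadings, and the nuclear norm estimator attains both rates. For an indicator design with $n\gtrsim p\log(p+m)$, fixed $\tau\ne1/2$, large $p+m$ and $r\le\min(p,m)/2$, the squared signal strength needed to distinguish $r$ from $r+1$ factors is $r(p+m)/n$, up to a factor $\log^3(p+m)$.

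**Keywords:** expectile regression, factor loadings, minimax lower bound, rank selection, spectral norm

## 1 Introduction

The tails of many responses, such as asset returns or brain signals, are often driven by common factors. The coefficient matrix is then only an intermediate object. What an analyst reports is the number of factors and the loadings of the first one or two.

Chao, Härdle and Huang (2018) describe the tails by the expectiles of Newey and Powell (1987) and fit a low rank coefficient matrix with a nuclear norm penalty. Their Corollary 2.1 bounds the statistical part of the squared Frobenius error by a multiple of $r(p+m)/n$. Their Remark 2.4 inserts this bound into a perturbation inequality, which controls the loadings once the singular value gap is large compared with $\sqrt{r(p+m)/n}$. Chao, Härdle and Yuan (2021) proceed in the same way for quantiles. This step looks wasteful. A single singular vector is governed by the spectral norm, and under squared loss the spectral error does not grow with $r$; see Bunea et al. (2011), Xia (2014) and Cai and Zhang (2018) for results on ranks, matrix norms and singular subspaces.

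In this paper, we show that the factor $r$ cannot be removed for expectiles other than the mean. We take $\tau$ bounded away from 0 and 1 and conditionally independent sub-gaussian errors. Like Chao et al. (2018), we put no condition on the error densities. For two isotropic sub-gaussian designs, large $p\asymp m$, $r\le\sqrt p$ and $n\gtrsim rp$, the minimax squared spectral error has order
$$\{1+(1-2\tau)^2r\}\,\frac{p+m}{n}.$$
The least squares rate therefore survives only within a distance of order $r^{-1/2}$ from $\tau=1/2$. In the same regime we find the minimax rate for the leading loadings. For large $(1-2\tau)^2r$, we also construct a dominant factor whose loadings are nearly orthogonal to every estimate.

For an indicator design with $n\gtrsim p\log(p+m)$ and fixed $\tau\neq1/2$, we treat arbitrary ratios $p/m$ and all $r\le\min(p,m)/2$. There the Frobenius bound gives, up to logarithms, the signal strength needed to count the factors.

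We are not aware of earlier lower bounds of this kind. Liu (2026) has a minimax bound for quantile factor models, but it concerns an averaged loss and the effect of dependent errors. Our construction starts from the irregularity found by Holzmann and Klar (2016): the sample expectile is not asymptotically normal at an atom unless $\tau=1/2$. Moving a parameter by an undetectable perturbation of other coefficients is a device used by Cai and Guo (2017), among others. We use the second moment method for low rank signals (Banks et al., 2018) and, for the number of factors, moment matching (Lepski et al., 1999; Juditsky and Nemirovski, 2002). The new point is that the kink of the expectile score turns the *total* energy of many undetectable factors into *one* large factor.

Section 2 gives the model and the upper bounds, Section 3 the lower bounds, and Section 4 the conclusions. The proofs are in the appendices.

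## 2 Method

### 2.1 Model

Write $\|\mathbf S\|$, $\|\mathbf S\|_{\rm F}$ and $\|\mathbf S\|_*$ for the spectral, Frobenius and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The singular values are $\sigma_1(\mathbf S)\ge\sigma_2(\mathbf S)\ge\cdots$, and $\operatorname{gap}(\mathbf S)=\sigma_1(\mathbf S)-\sigma_2(\mathbf S)$. A unit leading right singular vector is denoted by $v(\mathbf S)$.

Fix $\tau_0\in(0,1/2)$, let $\tau\in[\tau_0,1-\tau_0]$ and put $\kappa=1-2\tau$. The loss $\rho_\tau(u)=|\tau-\mathbf 1\{u<0\}|u^2$ has derivative
$$\rho_\tau'(u)=u-\kappa|u|.\tag{2.1}$$
We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^m$, $i\le n$, with $Y_{ij}=X_i^\top\mathbf\Gamma_{\cdot j}+u_{ij}$. The number of factors is $\operatorname{rank}(\mathbf\Gamma)$, and the loadings of the first factor are $v(\mathbf\Gamma)$. Let $\mathbf X$ be the $n\times p$ design matrix.

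**(A1)** With probability at least $1-a_n$, the eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

**(A2)** $\mathsf E[\rho'_\tau(u_{ij})\mid X_i]=0$ and $\sup_{q\ge1}q^{-1/2}\mathsf E[|u_{ij}|^q\mid X_i]^{1/q}\le K$.

**(A3)** Given $X_i$, the errors $u_{i1},\dots,u_{im}$ are independent.

For a given design, $\mathcal P(r)$ is the set of models that satisfy (A2), (A3) and $\operatorname{rank}(\mathbf\Gamma)\le r$, where $r\ge1$. The lower bounds use three designs, each with $\mathsf EXX^\top=\mathbf I_p$.

**(D1)** $X=(1,z)$ with $z\sim\mathcal N(0,\mathbf I_{p-1})$.

**(D2)** $X=(s,\sqrt2\,\mathbf 1\{s=1\}z,\sqrt2\,\mathbf 1\{s=-1\}z)$, where $s$ is a uniform sign and $z\sim\mathcal N(0,\mathbf I_{\lfloor(p-1)/2\rfloor})$ is independent of $s$. If $p$ is even, an independent standard normal coordinate is appended.

**(D3)** $X/\sqrt p$ is uniform on the standard basis of $\mathbb R^p$.

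They satisfy (A1) with $[c_1,c_2]=[1/2,2]$ and $a_n\le0.05$ if $n\ge Cp$ for (D1) and (D2) (Vershynin, 2012, Theorem 5.39), and if $n\ge Cp\log p$ for (D3) (Chernoff's bound). Design (D2) is centered, so it meets the assumptions of Chao et al. (2018) literally. Designs (D1) and (D3) are uncentered, like the intercept and spline designs in their numerical work.

Positive constants $c,C,\dots$ depend only on $\tau_0$ and, in the upper bounds, on $c_1,c_2$, unless stated otherwise.

### 2.2 Oracle Inequalities

The estimator of Chao et al. (2018) is
$$\widehat{\mathbf\Gamma}=\arg\min_{\mathbf S}\ \frac1{mn}\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top\mathbf S_{\cdot j})+\lambda\|\mathbf S\|_*,\qquad\lambda=\frac{C_0K}{m}\sqrt{\frac{p+m}{n}},$$
with $C_0$ a sufficiently large constant. Define
$$\varepsilon_n^2=K^2(1+\kappa^2r)\frac{p+m}{n}.$$

**Theorem 2.1** (Upper bounds). *Assume (A1)–(A3) and $\operatorname{rank}(\mathbf\Gamma)\le r$. With probability at least $1-a_n-\exp\{-(p+m)\}$,*
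$$\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_{\rm F}^2\le CK^2\frac{r(p+m)}n,\qquad\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|\le C_1\varepsilon_n,\qquad1-|v(\widehat{\mathbf\Gamma})^\top v(\mathbf\Gamma)|\le\frac{C\varepsilon_n^2}{\operatorname{gap}(\mathbf\Gamma)^2}.$$
*On the same event, if all nonzero singular values of $\mathbf\Gamma$ exceed $2C_1\varepsilon_n$, then exactly $\operatorname{rank}(\mathbf\Gamma)$ singular values of $\widehat{\mathbf\Gamma}$ exceed $C_1\varepsilon_n$.*

The proof is in Appendix A. The Frobenius bound is that of Chao et al. (2018) and is included for completeness. The spectral bound improves its order only when $\kappa\to0$. The next section shows that this is not a weakness of the proof or of the estimator.

## 3 Lower Bounds

All infima below are over arbitrary estimators, which may use the design distribution and all parameters of the model class. Estimators $\tilde v$ of the loadings are unit vectors.

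### 3.1 Coefficient Matrix and Loadings

Put
$$r_*=\min\{r,\sqrt{p\wedge m}\},\qquad\underline\varepsilon_n^2=K^2(1+\kappa^2r_*)\frac{p\wedge m}{n}.$$

**Theorem 3.1** (Spectral norm and loadings). *Under (D1) or (D2), let $p\wedge m\ge C$ and $n\ge r(p+m)$. Then*
$$\inf_{\tilde{\mathbf\Gamma}}\sup_{\mathcal P(r)}\mathrm P\big(\|\tilde{\mathbf\Gamma}-\mathbf\Gamma\|\ge c\,\underline\varepsilon_n\big)\ge\frac12,\tag{3.1}$$
*and for every $\gamma>0$,*
$$\inf_{\tilde v}\sup_{\mathcal P(r):\ \operatorname{gap}(\mathbf\Gamma)\ge\gamma}\mathrm P\Big(1-|\tilde v^\top v(\mathbf\Gamma)|\ge c\min\{1,\underline\varepsilon_n^2/\gamma^2\}\Big)\ge\frac12.\tag{3.2}$$

See Appendix B for the proof. Together with Theorem 2.1, it gives matching bounds without logarithmic factors.

**Corollary 3.1** (Minimax rates). *Under (D1) or (D2), let $p\asymp m$, $p\wedge m\ge C$, $r\le\sqrt p$ and $n\ge Cr(p+m)$. The minimax rate, in probability, of the squared spectral error over $\mathcal P(r)$ is $\varepsilon_n^2$. Over the subclass with $\operatorname{gap}(\mathbf\Gamma)\ge\gamma$, the minimax rate of $1-|\tilde v^\top v(\mathbf\Gamma)|$ is $\min\{1,\varepsilon_n^2/\gamma^2\}$. Both are attained by $\widehat{\mathbf\Gamma}$. The constants depend also on the bounds for $p/m$.*

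In this regime, for fixed $\tau\ne1/2$, all Schatten norms between the Frobenius and the spectral norm have the same minimax rate. For the first factor, the bound in Remark 2.4 of Chao et al. (2018) can be squared, but the gap $\sqrt{r(p+m)/n}$ that it requires is necessary. The next example shows that below this gap the loadings can be lost almost entirely.

**Theorem 3.2** (A dominant factor with unrecoverable loadings). *For each $\zeta\in(0,1)$ there are $c_\zeta,C_\zeta>0$, depending only on $\zeta$ and $\tau_0$, with the following property. Under (D1) or (D2), if $\kappa^2r_*\ge C_\zeta$ and $n\ge r(p+m)$, there is a prior on $\mathcal P(r)$ under which, almost surely,*
$$\sigma_1^2(\mathbf\Gamma)\ge c_\zeta\,\kappa^2r_*\,K^2\frac{p\wedge m}n,\qquad\sigma_2^2(\mathbf\Gamma)\le\zeta K^2\frac{p\wedge m}{n},$$
*and every estimator satisfies $\mathsf E|\tilde v^\top v(\mathbf\Gamma)|\le\zeta$, the expectation being over the prior and the data.*

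The proof is also in Appendix B. For $p\asymp m$ and fixed $\kappa\neq0$, the first factor exceeds the noise level $K\sqrt{(p+m)/n}$ by a factor of order $\sqrt{r_*}$, which may be arbitrarily large. If the same matrix described the conditional mean, Theorem 2.1 would recover its leading loadings with error $O(1/r_*)$.

The idea is as follows. Let a response have an atom, and let a weak slope vector of length $\omega$ spread its conditional expectile around that atom. Because of the kink in (2.1), this changes the marginal law of the response as an intercept shift of order $\kappa\omega$ would. An opposite shift of the intercept cancels the change. About $r$ undetectable factors can supply $\omega^2\asymp r/n$ to every response, and all the resulting shifts lie in a single row of $\mathbf\Gamma$.

### 3.2 Number of Factors

Let $\mathcal R(r,\gamma)$ consist of the models in $\mathcal P(r+1)$ of rank $r$ or $r+1$ whose nonzero singular values are all at least $\gamma$.

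**Theorem 3.3** (Signal strength needed to count the factors). *Under (D3), let $\tau\ne1/2$, $1\le r\le(p\wedge m)/2$, $p+m\ge C$ and $n\ge Cp\log(p+m)$. Then*
$$\inf_{\tilde r}\sup_{\mathcal R(r,\gamma_n)}\mathrm P\{\tilde r\ne\operatorname{rank}(\mathbf\Gamma)\}\ge\frac13,\qquad\text{where}\quad\gamma_n^2=\frac{cK^2\kappa^2\,r(p+m)}{n\log^3(p+m)}.$$

The proof is in Appendix C. For fixed $\tau\ne1/2$, this matches the last statement of Theorem 2.1 up to the logarithmic factor. It applies in particular to the rank estimator in Remark 2.3 of Chao et al. (2018). Since singular values can be thresholded at $\gamma_n/2$, it also shows that every estimator has spectral error at least $\gamma_n/2$ with worst case probability at least $1/3$. Under (D3), the factor $r$ therefore persists, up to logarithms, for all ratios $p/m$ and for $r>\sqrt p$.

**Remark 3.1** (Continuous errors). The errors in our constructions are bounded and discrete. Theorems 3.1–3.3 remain true if the errors must have densities; see Appendix D. Those densities are sharply peaked, and we make no claim under a uniform bound on the densities.

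## 4 Conclusions

For the designs and dimensions treated above and fixed $\tau\ne1/2$, passing through the Frobenius norm loses nothing in the signal strength required for the leading loadings. For the number of factors it loses at most a logarithmic factor.

We have not determined the exact spectral rate under (D1) and (D2) outside the regime of Corollary 3.1, or the correct logarithmic factor in Theorem 3.3. It also remains to find how much smoothness of the error distribution restores the least squares rate.

## APPENDIX A: Proof for Theorem 2.1

Put $\ell=m\lambda$, $\mathbf\Delta=\widehat{\mathbf\Gamma}-\mathbf\Gamma$, $\mathbf u=(u_{ij})$ and $G(\mathbf S)=-n^{-1}\mathbf X^\top\rho_\tau'(\mathbf Y-\mathbf{XS})$, where scalar functions act entrywise. Work on the event in (A1).

Given $\mathbf X$, the entries of $\rho_\tau'(\mathbf u)$ are independent, centered and have sub-gaussian norm at most $2K$. Hence $a^\top\mathbf X^\top\rho'_\tau(\mathbf u)b$ has sub-gaussian norm at most $CK\sqrt n$ for unit vectors $a,b$. A union bound over $1/4$-nets of sizes $9^p$ and $9^m$ gives $\|G(\mathbf\Gamma)\|\le\ell/2$, except with probability $\exp\{-(p+m)\}$.

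Optimality gives $G(\widehat{\mathbf\Gamma})=-\ell\mathbf Z$ for a subgradient $\mathbf Z$ of the nuclear norm at $\widehat{\mathbf\Gamma}$. In particular $\|\mathbf Z\|\le1$. As in Negahban and Wainwright (2011), let $\mathbf\Delta_2$ be the projection of $\mathbf\Delta$ on the matrices whose row and column spaces are orthogonal to those of $\mathbf\Gamma$. Then $\mathbf\Delta_1=\mathbf\Delta-\mathbf\Delta_2$ has rank at most $2r$, and
$$-\langle\mathbf Z,\mathbf\Delta\rangle\le\|\mathbf\Gamma\|_*-\|\widehat{\mathbf\Gamma}\|_*\le\|\mathbf\Delta_1\|_*-\|\mathbf\Delta_2\|_*.$$
Since $\rho'_\tau$ has slope at least $2\tau_0$,
$$2\tau_0c_1\|\mathbf\Delta\|_{\rm F}^2\le\langle G(\widehat{\mathbf\Gamma})-G(\mathbf\Gamma),\mathbf\Delta\rangle\le\tfrac32\ell\|\mathbf\Delta_1\|_*\le\tfrac32\ell\sqrt{2r}\,\|\mathbf\Delta\|_{\rm F}.$$
This is the Frobenius bound. By (2.1),
$$G(\widehat{\mathbf\Gamma})-G(\mathbf\Gamma)=n^{-1}\mathbf X^\top\mathbf{X\Delta}+\kappa n^{-1}\mathbf X^\top\big(|\mathbf u-\mathbf{X\Delta}|-|\mathbf u|\big).$$
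The last bracket has Frobenius norm at most $\|\mathbf{X\Delta}\|_{\rm F}$. Therefore $c_1\|\mathbf\Delta\|\le\frac32\ell+|\kappa|c_2\|\mathbf\Delta\|_{\rm F}$, which is the spectral bound.

For symmetric matrices, suitably signed leading unit eigenvectors differ by at most $2^{3/2}$ times the spectral norm of the perturbation divided by the unperturbed eigengap (Yu et al., 2015). Applied to the symmetric dilations of $\mathbf\Gamma$ and $\widehat{\mathbf\Gamma}$, this gives $\min_\pm\|v(\widehat{\mathbf\Gamma})\pm v(\mathbf\Gamma)\|\le4\|\mathbf\Delta\|/\operatorname{gap}(\mathbf\Gamma)$, and so the bound for the loadings. The last claim follows from Weyl's inequality. □

## APPENDIX B: Proofs for Section 3.1

By rescaling the responses, we take $K=5$ from now on.

### B.1 A Family of Error Laws

Let $Q$ put masses $\tau/2$, $1/2$, $(1-\tau)/4$, $(1-\tau)/4$ at $-3,0,2,4$. Put $\xi(y)=\mathbf 1\{y=4\}-\mathbf 1\{y=2\}$. Then $\mathsf E_Q\xi=0$ and $\beta:=\mathsf E_Q\xi^2\le1/2$. For $|t|\le1$, let $Q_t$ have density $1+t\xi$ with respect to $Q$.

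If $W\sim Q_t$ and $|e|\le1$, then
$$\mathsf E\rho'_\tau(W-e)=\tau(1-\tau)(t-2e)+\tfrac12\rho'_\tau(-e)=\tau(1-\tau)\{t-H(e)\},\tag{B.1}$$
where $H(e)=H_+e$ for $e\ge0$ and $H(e)=H_-e$ for $e<0$, with
$$H_+=2+\frac1\tau,\qquad H_-=2+\frac1{1-\tau}.$$
Both slopes lie in $[3,L]$, where $L=2+1/\tau_0$, and $|H_+-H_-|\ge4|\kappa|$.

Put $e_0=1/(2L)$, let $\bar e$ be $e$ clipped to $[-e_0,e_0]$, and put $h(e)=H(\bar e)$. Then $h$ is $L$-Lipschitz, $h(0)=0$ and $|h|\le1/2$. By (B.1), for every real $e$,
$$W\sim Q_{h(e)}\ \Longrightarrow\ W+e-\bar e\text{ has }\tau\text{-expectile }e\text{ and lies within distance 5 of }e.\tag{B.2}$$

Let $g\sim\mathcal N(0,1)$ and $0<\omega\le e_0/(2L)$. We claim that there is an $\eta$ with
$$\mathsf Eh(\eta+\omega g)=0,\qquad c|\kappa|\omega\le|\eta|\le L\omega.\tag{B.3}$$
Indeed, $F(\eta)=\mathsf Eh(\eta+\omega g)$ satisfies $F(0)=(H_+-H_-)\mathsf E\min(\omega g_+,e_0)$, so that $c|\kappa|\omega\le|F(0)|\le L\omega\le e_0/2$. On $[-e_0/2,e_0/2]$ we have $1\le3\,\mathrm P(|g|<1)\le F'\le L$. Hence $F$ has a root with $|F(0)|/L\le|\eta|\le|F(0)|$.

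### B.2 Two Priors

Put
$$d=\min\{m,\lfloor(p-1)/2\rfloor\},\qquad k=\min\{\lfloor(r-1)/2\rfloor,\lfloor\sqrt d\rfloor\}.$$
Then $d\asymp p\wedge m$, $r_*\le2(k+1)$, $k^2\le d\le n$ and $kd\le n$. Under (D1) set $s=1$.

We use only the first $d$ coordinates of $z$, again denoted by $z$, and the first $d$ responses. The other responses are independent draws from $Q$, and vectors and matrices are padded with zeros. Let $b$ be uniform on $\{-1,1\}^d$, let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$, and fix $A\ge0$ and a small $\delta>0$. Under both priors, the first row of $\mathbf\Gamma$ is $w^\top$, where
$$w=A\mathbf 1+\alpha b.$$
The remaining rows form a matrix $\mathbf R$.

**Prior I** (for $k\ge1$ and $\kappa\ne0$). Put $\omega^2=\delta k/(L^2n)$, take $\eta$ from (B.3) and set $\alpha=\eta/2$. Independently of $b$, let $\mathbf\Theta=\omega\mathbf{UV}$, with independent $\mathbf U$ and $\mathbf V$ as follows.

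- $\mathbf U$ is uniform on the $d\times k$ matrices with orthonormal columns.
- $\mathbf V$ has i.i.d. columns $q_1,\dots,q_d$, uniform on the unit sphere of $\mathbb R^k$, conditioned on $\|\mathbf V\|^2\le48d/k$.

Before conditioning, Lemma D.1 applied column by column gives $\mathsf E\|\mathbf V\|\le\sqrt{3/k}(\sqrt k+\sqrt d)\le2\sqrt{3d/k}$. The conditioning event thus has probability at least $1/2$. Each column $\Theta_j$ has length $\omega$, and $\|\mathbf\Theta\|^2\le48\omega^2d/k$.

Let $\mathbf D_\pm=\operatorname{diag}(\mathbf 1\{b_j=\pm1\})$. Under (D1), take $\mathbf R=\mathbf{\Theta D}_+$. Under (D2), let the two blocks of $\mathbf R$ be $\mathbf{\Theta D}_+/\sqrt2$ and $\mathbf{\Theta D}_-/\sqrt2$. In both cases $\operatorname{rank}(\mathbf\Gamma)\le2k+1\le r$ and
$$X_i^\top\mathbf\Gamma_{\cdot j}=As_i-\alpha+e_{ij},\qquad e_{ij}=\mathbf 1\{s_i=b_j\}(\eta+z_i^\top\Theta_j).$$
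Draw $W_{ij}\sim Q_{h(e_{ij})}$ conditionally independently and set
$$Y_{ij}=As_i-\alpha+W_{ij}+e_{ij}-\bar e_{ij}.$$
By (B.2), the model belongs to $\mathcal P(r)$. By (B.3),
$$\alpha^2d\ge c\,\delta\,\frac{\kappa^2kd}{n},\qquad\|\mathbf R\|^2\le\frac{48\,\delta d}{L^2n}\le\frac{C\alpha^2d}{\kappa^2k}.\tag{B.4}$$

**Prior II.** Put $\alpha^2=\delta/(L^2n)$ and $\mathbf R=0$. Set $Y_{ij}=As_i+W_{ij}$, with conditionally independent $W_{ij}\sim Q_{h(\alpha b_js_i)}$. As $|\alpha|\le e_0$, the model belongs to $\mathcal P(1)$.

The main step is that the data say very little about $b$.

**Lemma B.1.** *There is a $\delta_0>0$, depending only on $\tau_0$, such that the following holds under either prior for $\delta\le\delta_0$ and any $A$. Every data-dependent orthogonal projection $\mathbf\Pi$ of rank at most two satisfies $\mathsf E\|\mathbf\Pi b\|^2\le C(\delta d+1)$.*

### B.3 Proofs for Theorems 3.1 and 3.2

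Write $v=v(\mathbf\Gamma)$. Since $\mathbf\Gamma^\top\mathbf\Gamma=ww^\top+\mathbf R^\top\mathbf R$,
$$\sigma_1(\mathbf\Gamma)\ge\|w\|,\qquad\sigma_2(\mathbf\Gamma)\le\|\mathbf R\|,\qquad\sin\angle(v,w)\le\|\mathbf R\|^2/\|w\|^2.\tag{B.5}$$
The last bound follows by projecting $\sigma_1^2v=ww^\top v+\mathbf R^\top\mathbf Rv$ on $w^\perp$.

*Proof for Theorem 3.1.* Fix $\delta$ small and let $d$ be large. By Lemma B.1 and Markov's inequality, any projection as in the lemma satisfies
$$\|b-\mathbf\Pi b\|\ge\sqrt d/2\tag{B.6}$$
with probability at least $3/4$. Use Prior I if $\kappa^2k$ exceeds a constant large enough that (B.4) gives $\|\mathbf R\|^2\le\alpha^2d/2$. Otherwise $\kappa^2r_*$ is bounded, and we use Prior II. In both cases,
$$\alpha^2d\ge c\,\underline\varepsilon_n^2,\qquad\|\mathbf R\|^2\le\alpha^2d/2.$$

Let $\tilde w^\top$ be the first row of $\tilde{\mathbf\Gamma}$, and let $\mathbf\Pi$ project on $\operatorname{span}(\mathbf 1,\tilde w)$. On the event (B.6),
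$$\|\tilde{\mathbf\Gamma}-\mathbf\Gamma\|\ge\|\tilde w-w\|\ge|\alpha|\,\|b-\mathbf\Pi b\|\ge|\alpha|\sqrt d/2.$$
This proves (3.1).

For (3.2), take $A=3|\alpha|+\gamma/\sqrt d$. Then
$$2|\alpha|\sqrt d+\gamma\le\|w\|\le4|\alpha|\sqrt d+\gamma.$$
By (B.5), $\operatorname{gap}(\mathbf\Gamma)\ge\gamma$ and $\sin\angle(v,w)\le|\alpha|\sqrt d/(4\|w\|)$. Let $\mathbf\Pi$ project on $\operatorname{span}(\mathbf 1,\tilde v)$. On the event (B.6),
$$\sin\angle(\tilde v,w)\ge\frac{\|w-\mathbf\Pi w\|}{\|w\|}\ge\frac{|\alpha|\sqrt d}{2\|w\|}.$$
The sine of the angle is a metric on lines, so
$$\sin\angle(\tilde v,v)\ge\frac{|\alpha|\sqrt d}{4(4|\alpha|\sqrt d+\gamma)}\ge c\min\{1,\underline\varepsilon_n/\gamma\}.$$
Finally, $1-|\tilde v^\top v|\ge\frac12\sin^2\angle(\tilde v,v)$. □

*Proof for Theorem 3.2.* Use Prior I with $A=0$, so that $w=\alpha b$. By (B.4), (B.5) and Lemma B.1 with $\mathbf\Pi=\tilde v\tilde v^\top$,
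$$\mathsf E|\tilde v^\top v|\le\frac{\mathsf E|\tilde v^\top b|}{\sqrt d}+\mathsf E\sin\angle(v,w)\le C\sqrt{\delta+1/d}+\frac{C}{\kappa^2k}.$$
Choose $\delta$ small in terms of $\zeta$, and then $C_\zeta$ large, which forces $\kappa^2k$ and $d$ to be large. The right-hand side is then at most $\zeta/2$. The bounds on the singular values follow from (B.4) and (B.5). □

### B.4 Proof for Lemma B.1

Let $\mathcal D=(X_i,W_{ij})_{i\le n,\,j\le d}$. We first bound the mutual information:
$$I(b;\mathcal D)\le\log4+C\delta d.\tag{B.7}$$
Let $P_{b,s}$ be the law of $(z_i,W_{ij})$ given $b$ and $s=(s_i)$. Let $P_0$ be the law under which the $W_{ij}$ are i.i.d. from $Q$ and independent of the $z_i$. The unused covariates carry no information, so
$$I(b;\mathcal D)\le\max_{b,s}\mathrm{KL}(P_{b,s}\|P_0)\le\max_{b,s}\log\mathsf E_0(dP_{b,s}/dP_0)^2.$$
Under Prior II, this is at most $nd\,L^2\alpha^2=\delta d$.

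Under Prior I, put $f(x)=h(\eta+x)$ and let $\mathbf\Theta'=\omega\mathbf U'\mathbf V'$ be an independent copy of $\mathbf\Theta$. Since $\mathsf E_Q(1+t\xi)(1+t'\xi)=1+\beta tt'\le\exp(\beta tt')$,
$$\mathsf E_0\Big(\frac{dP_{b,s}}{dP_0}\Big)^2\le\mathsf E_{\mathbf\Theta,\mathbf\Theta'}\prod_{i=1}^n\mathsf E_z\exp S_i(z),\qquad S_i(z)=\beta\sum_{j:\,b_j=s_i}f(z^\top\Theta_j)f(z^\top\Theta'_j).\tag{B.8}$$

*Step 1: Fluctuation of $S_i$.* We have $|f(x)|\le L(L\omega+|x|)$, and $f$ is $L$-Lipschitz. The bound on $\|\mathbf\Theta\|$ and $\|\mathbf\Theta'\|$ therefore gives, almost everywhere,
$$\|\nabla S_i(z)\|^2\le C\frac{\omega^2d}{k}\big(\omega^2d+\|\mathbf\Theta^\top z\|^2+\|\mathbf\Theta'^\top z\|^2\big).$$
The quadratic form in $z$ on the right has trace at most $C\omega^4d^2/k$ and spectral norm at most $C(\omega^2d/k)^2\le C\delta^2$. For small $\delta$, (D.1) and (D.2) yield
$$\sum_i\log\mathsf E_z\exp S_i\le\sum_i\mathsf E_zS_i+\frac{Cn\omega^4d^2}{k}\le\sum_i\mathsf E_zS_i+C\delta^2d,\tag{B.9}$$
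where we used $kd\le n$.

*Step 2: Mean of $S_i$.* Put $\mathbf M=\mathbf U^\top\mathbf U'$. The variables $z^\top\Theta_j$ and $z^\top\Theta_j'$ are jointly normal, with variance $\omega^2$ and correlation $t_j=q_j^\top\mathbf Mq_j'$. By (B.3), the Hermite expansion of $f(\omega\,\cdot)$ has no constant term. Hence
$$\beta\,\mathsf E_zf(z^\top\Theta_j)f(z^\top\Theta'_j)=\sum_{l\ge1}a_lt_j^l\le a_1t_j+L^2\omega^2t_j^2,$$
because $a_l\ge0$ and $\sum_la_l=\beta\operatorname{Var}f(\omega g)\le L^2\omega^2$. Put $\theta=nL^2\omega^2=\delta k$ and $\theta_j=a_1\#\{i:s_i=b_j\}\in[0,\theta]$. Then
$$\sum_i\mathsf E_zS_i\le\sum_{j=1}^d(\theta_jt_j+\theta t_j^2).\tag{B.10}$$

*Step 3: Averaging over the factors.* Remove the conditioning of $\mathbf V$ and $\mathbf V'$ in the expectation of the exponential of the right-hand side of (B.10). This costs a factor of at most 4. Given $\mathbf M$, the $t_j$ are now independent.

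The function $\exp(\theta_jt_j+\theta t_j^2)$ is convex in $q_j$. By Lemma D.1, for an upper bound we may replace $t_j$ by a centered normal variable of variance $\varsigma^2=3\|\mathbf Mq_j'\|^2/k$. Here $2\theta\varsigma^2\le6\delta\le1/2$, so
$$\mathsf E_{q_j}\exp(\theta_jt_j+\theta t_j^2)\le\frac{\exp\{\theta_j^2\varsigma^2/(2-4\theta\varsigma^2)\}}{\sqrt{1-2\theta\varsigma^2}}\le\exp\{(\theta^2+2\theta)\varsigma^2\}\le\exp(9\delta k\|\mathbf Mq'_j\|^2).$$
Apply Lemma D.1 and (D.1), first to $q_j'$ and then, after multiplying over $j$, to $\mathbf U$. For $\delta\le1/648$, this gives
$$\mathsf E_{q_j'}\exp(9\delta k\|\mathbf Mq_j'\|^2)\le\exp(54\delta\|\mathbf M\|_{\rm F}^2),$$
$$\mathsf E_{\mathbf U}\exp(54\delta d\|\mathbf M\|_{\rm F}^2)\le\mathsf E\exp(162\,\delta\chi^2_{k^2})\le\exp(324\,\delta k^2).$$
As $k^2\le d$, these bounds and (B.8)–(B.10) prove (B.7).

*Step 4: From information to projections.* For a fixed projection $\mathbf\Pi$ of rank at most two and a standard normal vector $g$,
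$$\mathsf E\exp(\|\mathbf\Pi b\|^2/4)=\mathsf E\exp(g^\top\mathbf\Pi b/\sqrt2)\le\mathsf E\exp(\|\mathbf\Pi g\|^2/4)\le2.$$
If $\mathbf\Pi$ is a function of $\mathcal D$, the Donsker–Varadhan inequality therefore gives $\mathsf E\|\mathbf\Pi b\|^2\le4\{I(b;\mathcal D)+\log2\}$.

Under Prior II, the observed data are a fixed function of $\mathcal D$. Under Prior I, they agree with a fixed function of $\mathcal D$ unless some $|e_{ij}|$ exceeds $e_0$. Since $|\eta|\le e_0/2$ and $k^2\le d\le n$, that event has probability at most
$$2nd\exp\{-e_0^2/(8\omega^2)\}\le2n^2\exp\{-\sqrt n/(32\delta)\}\le C\delta^4.$$
It adds at most $C\delta^4d$ to $\mathsf E\|\mathbf\Pi b\|^2$. □

## APPENDIX C: Proof for Theorem 3.3

Put $N=p\vee m$, $k=\lfloor(r+1)/2\rfloor$ and $J=\lceil6\log(p+m)\rceil$. We specify an $(r+1)\times N$ array $\mathbf F$ of conditional expectiles.

- If $m\ge p$, its columns are the responses and its rows are $r+1$ disjoint groups of $\lfloor p/(r+1)\rfloor$ design points. Put $\pi=\lfloor p/(r+1)\rfloor/p$.
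- If $m<p$, its rows are the first $r+1$ responses and its columns are the design points. Put $\pi=1/p$.

All other expectiles are zero. Each entry is observed a Binomial$(n,\pi)$ number of times, and $\sigma_l(\mathbf\Gamma)=\sqrt\pi\,\sigma_l(\mathbf F)$. Errors are conditionally independent and have law $Q$ unless specified below.

*Step 1: Matching moments.* Let $x_0<\dots<x_J$ be the extremal points in $[0,1]$ of the Chebyshev polynomial $T_J(1-2x)$. Let $l_i$ be the value at $-J^{-2}$ of the $i$th Lagrange polynomial for these nodes. Every polynomial $P$ of degree at most $J$ satisfies $P(-J^{-2})=\sum_il_iP(x_i)$. The signs of the $l_i$ alternate, so
$$\sum_i|l_i|=T_J(1+2J^{-2})\le\cosh2<4.$$
Thus $\Lambda:=\sum_il_i^+=1+\sum_il_i^-<3$.

Put $t_0^2=J/(128n\pi)$. The condition on $n$ ensures $t_0\le e_0$. Let $\nu_0$ put mass $l_i^+/\Lambda$ at $t_0x_i$. Let $\nu_1$ put mass $l_i^-/\Lambda$ at $t_0x_i$ and mass $1/\Lambda>1/3$ at $-t_0/J^2$. These probability measures have the same first $J$ moments.

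*Step 2: The two hypotheses.* Let $a\in\mathbb R^{r+1}$ have first $2k$ entries $(1,-1,\dots,1,-1)/\sqrt{2k}$, and any remaining entry zero. Let the columns of $\mathbf O$ be an orthonormal basis of $a^\perp$. Take $\mathbf F=[B\mathbf O,\ \mathbf F_1]$, where $B$ is a large deterministic number.

In each of the $N-r$ columns of $\mathbf F_1$, split the first $2k$ entries into consecutive pairs and set any remaining entry to zero. Under hypothesis $\iota\in\{0,1\}$, draw $t\sim\nu_\iota$ independently for each pair, and let the pair be
$$\big(H^{-1}(t),\ t/H_+\big).$$
Observations of the first entry have law $Q_t$. Observations of the second have law $Q_{t+t_0}$ shifted by $-t_0/H_+$. By (B.1), these laws have the required expectiles, and the errors are bounded by 5.

*Step 3: Singular values.* Put $y=\mathbf F_1^\top a$. Under hypothesis 0 every $t$ is nonnegative, so $y=0$. Then $\mathbf F$ has rank $r$ and $\sigma_r(\mathbf F)\ge B$.

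Under hypothesis 1, each negative draw adds the same number to one coordinate of $y$. This number has absolute value at least $c|\kappa|t_0/(J^2\sqrt k)$. By Chernoff's bound there are at least $kN/12$ negative draws, except with probability $\exp(-N/48)$. Outside that event,
$$\|y\|\ge\|y\|_1/\sqrt N\ge c|\kappa|t_0\sqrt{kN}/J^2.$$
Choose $B$ so that $\sqrt\pi B\ge\gamma_n$ and $B^2\ge2\|\mathbf F_1\|^2$ for all possible draws. For a unit vector $x=\mathbf Ox'+x''a$,
$$\|\mathbf F^\top x\|^2\ge(B^2-\|\mathbf F_1\|^2)\|x'\|^2+(x'')^2\|y\|^2/2\ge\|y\|^2/2.$$
Hence $\sigma_{r+1}^2(\mathbf\Gamma)\ge\pi\|y\|^2/2\ge c\kappa^2rN/(nJ^3)$, which is at least $\gamma_n^2$ if the constant in $\gamma_n$ is small enough.

*Step 4: Total variation.* Except with probability $p\exp(-n\pi/3)$, each entry is observed at most $2n\pi$ times. Condition on such a design. The pairs then give independent experiments, each with $n'\le4n\pi$ observations.

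After the known shift is removed, the likelihood ratio of one pair with respect to $Q^{n'}$ is
$$\sum_{S\subset\{1,\dots,n'\}}c_S(t)\prod_{i\in S}\xi(W_i).$$
Here $c_S$ is a polynomial of degree $|S|$, bounded by $(2t_0)^{|S|}$ on $[-t_0,t_0]$. The products are orthogonal in $L^2(Q^{n'})$ and have norm at most one. By Step 1, the terms with $|S|\le J$ agree under the two mixtures. The squared $L^2$ distance between the two mixture densities is therefore at most
$$4\sum_{l>J}\binom{n'}l(2t_0)^{2l}\le4\sum_{l>J}\frac{(J/8)^l}{l!}\le4\exp(-J).$$
Each pair thus contributes at most $\exp(-J/2)\le(p+m)^{-3}$ to the total variation distance, and there are at most $(p+m)^2$ pairs.

For any $\tilde r$, the two error probabilities, counted only over models in $\mathcal R(r,\gamma_n)$, add up to at least
$$1-(p+m)^{-1}-p\exp\{-n/(3p)\}-\exp(-N/48)\ge0.9.$$
One of them exceeds $1/3$. □

## APPENDIX D: Auxiliary Results

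Let $g$ be a standard normal vector. Diagonalization gives
$$\mathsf E\exp(g^\top\mathbf Bg)\le\exp(2\operatorname{tr}\mathbf B)\qquad\text{for }0\preceq\mathbf B\preceq\mathbf I/4.\tag{D.1}$$
For a Lipschitz function $S$, the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) gives
$$\mathsf E\exp\{S(g)-\mathsf ES(g)\}\le\mathsf E\exp\{\pi^2\|\nabla S(g)\|^2/8\}.\tag{D.2}$$
We also used that a $k\times d$ standard Gaussian matrix has expected spectral norm at most $\sqrt k+\sqrt d$ (Vershynin, 2012, Theorem 5.32). The following comparison is standard.

**Lemma D.1.** *Let $1\le k\le d$. Let $\mathbf U$ be uniform on the $d\times k$ matrices with orthonormal columns, and let $\mathbf G$ be a $d\times k$ standard Gaussian matrix. Then $\mathsf E\Phi(\mathbf U)\le\mathsf E\Phi(\sqrt{3/d}\,\mathbf G)$ for every nonnegative convex $\Phi$.*

*Proof.* In the polar decomposition $\mathbf G=\mathbf U(\mathbf G^\top\mathbf G)^{1/2}$, the two factors are independent and $\mathbf U$ is uniform. By invariance, $\mathsf E(\mathbf G^\top\mathbf G)^{1/2}=\mu\mathbf I_k$. A uniformly chosen singular value $\sigma$ of $\mathbf G$ has $\mathsf E\sigma^2=d$ and $\mathsf E\sigma^4=d(d+k+1)\le3d^2$. Hölder's inequality gives
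$$\mu=\mathsf E\sigma\ge(\mathsf E\sigma^2)^{3/2}(\mathsf E\sigma^4)^{-1/2}\ge\sqrt{d/3}.$$
By Jensen's inequality, $\mathsf E\Phi(\mathbf U)\le\mathsf E\Phi(\mathbf G/\mu)$. The function $x\mapsto\mathsf E\Phi(x\mathbf G)$ is even and convex, and hence nondecreasing for $x\ge0$. □

*Proof for Remark 3.1.* Add to every response an independent uniform variable on $[-a,a]$, with $a$ small. This randomization cannot help an estimator. It changes the left-hand side of (B.1) by at most $2a$ and leaves the coefficient of $t$ unchanged. All expectiles are therefore restored by changing each $t$ by at most $Ca$, which is possible because $|t|\le1/2$ in our constructions. The errors remain bounded by 5. The correction moves the law of the sample by at most $Cnma$ in total variation. For small enough $a$, this is absorbed by the slack in the three proofs. □
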